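\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Definition]{definition}
\declaretheorem[name=Fact]{fact}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\gapequiv}{\textsc{Gap-Equiv}}

\begin{document}
\title{Optimal Gaps for Equivalence Verification of Pruned Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
A pruned neural network (NN) can safely replace the original if the outputs of the two differ by less than some $\epsilon$ on all admissible inputs.
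Teuber et al.\ proved that deciding this property for two arbitrary ReLU NNs is coNP-complete.
We show that it stays coNP-complete if the original NN has one hidden layer and is fixed in advance, the only input is the pruning mask, and the verifier may misjudge the deviation by a polynomial factor.

We determine the exponent of this factor, in terms of the number $N$ of parameters, in three settings.
If neurons are pruned, the factor $N^{1/2-\delta}$ is hard for every $\delta>0$, while $\sqrt N$ is achievable after preprocessing the original NN.
If single connections are pruned, the factor $N^{1-\delta}$ is hard, while $\cO(N\log^{3/2}N)$ is achievable in polynomial time for bounded precision.
Finally, almost every sufficiently wide NN with weights $\pm1$ is a hard original for connection pruning, and here the exponent is again exactly $1/2$.
\end{abstract}

\section{Introduction}
Neural networks (NNs) are often compressed before they are deployed, and the simplest way to do so is to delete some of their neurons or connections.
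In a safety-critical system one then has to prove that the pruned NN behaves like the original.
Tools for such equivalence proofs are based on mixed integer programming~\cite{Buning2020}, interval propagation~\cite{paulsen} or path enumeration~\cite{teuber}.
Teuber, Kleine B\"uning, Kern and Sinz~\cite[Thm.~1]{teuber} showed that the underlying problem, $\epsilon$-equivalence, is coNP-complete.

Their reduction chooses both NNs freely and requires an exact answer at the threshold $\epsilon$.
Someone who prunes a NN is in a better position, for three reasons.
The original NN is known in advance and can be analyzed once, at great expense if necessary, before many candidate prunings are checked.
Each candidate is merely a subnetwork of the original.
Moreover, a rough estimate of the deviation is often enough.
We prove that the problem remains coNP-complete when all three advantages are granted, even for one hidden layer, and we determine how rough the estimate has to be for the hardness to disappear.

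\subsection{Contribution}
Let $N$ be the number of parameters of the original NN, which we call the reference, and let $\delta>0$ be arbitrarily small.
A verifier with gap $\gamma$ only has to distinguish a deviation below $\epsilon$ from a deviation of at least $\gamma\epsilon$.
\begin{itemize}
\item[(C1)] We construct one reference NN per problem size for which verifying neuron prunings with gap $N^{1/2-\delta}$ is coNP-complete under deterministic reductions (Theorem~\ref{thm:neuron}).
The exponent is optimal unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem~\ref{thm:test}).
\item[(C2)] If single connections may be pruned, the same holds with gap $N^{1-\delta}$ (Theorem~\ref{thm:connection}).
For bounded precision, which includes our hard instances, the exponent is optimal unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:interval}).
\item[(C3)] For almost every sufficiently wide reference NN with weights $\pm1$ and small integer biases, verifying connection prunings is hard with gap $N^{1/2-\delta}$ and takes polynomial time with gap $N^{1/2+\delta}$ (Theorem~\ref{thm:random}).
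\end{itemize}

\subsection{Overview}
Section~\ref{sec:prelim} defines the problem, reviews earlier work and states the results that we use.
Section~\ref{sec:neuron} treats neuron pruning, Section~\ref{sec:connection} connection pruning, and Section~\ref{sec:random} random references.
These sections explain the ideas, and the appendix contains complete proofs.

\section{Preliminaries \& Related Work}
\label{sec:prelim}

\subsection{Shallow NNs and Pruning}
Let $\relu(y)=\max(0,y)$ and $[m]=\{1,\dots,m\}$.
A \emph{shallow} NN $\mathcal N$ with $d$ inputs, $n$ hidden neurons and $O$ outputs computes
\[
g_{\mathcal N}(x)=a_0+\sum_{i=1}^n a_i\relu(w_i\cdot x+b_i)
\]
with hidden weights $w_i\in\mathbb Q^d$, hidden biases $b_i\in\mathbb Q$, output weights $a_i\in\mathbb Q^O$ and output bias $a_0\in\mathbb Q^O$.
Its \emph{size} $N=n(d+1)+O(n+1)$ counts all parameters, including zeros.
The \emph{fan-in} of neuron $i$ is the number of nonzero entries of $w_i$.
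We call $\mathcal N$ \emph{ternary} if $O=1$, all weights lie in $\{-1,0,1\}$ and all biases are integers.

\begin{definition}[Pruning]
A \emph{neuron pruning} of a NN is obtained by deleting some hidden neurons.
A \emph{connection pruning} is obtained by setting some hidden or output weights to zero.
\end{definition}

\subsection{Verifying NN Equivalence with a Gap}
For a reference NN $\cR$, a test NN $\cT$ and a nonempty rational polytope $\cI\subseteq\mathbb R^d$, put
\[
\dist(\cR,\cT)=\max_{x\in\cI}\lVert g_\cR(x)-g_\cT(x)\rVert_p .
\]
The NNs are $\epsilon$-equivalent~\cite{Buning2020,paulsen} if $\dist(\cR,\cT)<\epsilon$.

\begin{definition}[$\gamma$-\gapequiv]
Let $\gamma\ge1$ be a function of $\cR$.
Given $\cR$, $\cT$, $\cI$ and a rational $\epsilon>0$, accept if $\dist(\cR,\cT)<\epsilon$ and reject if $\dist(\cR,\cT)\ge\gamma\epsilon$.
In all other cases either answer is allowed.
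\end{definition}

For $\gamma=1$ this is the problem of~\cite{teuber}, and a larger gap only makes it easier.
Gaps are expressed through the parameters $n$ and $N$ of $\cR$.
A number $U$ with $\dist\le U\le\gamma\dist$ solves the problem: accept iff $U<\gamma\epsilon$.

Our hard instances have one output, so the hardness results hold for every $p$-norm.
For algorithms we fix $p\in\mathbb N\cup\{\infty\}$, which allows exact comparisons of norms with rationals.
The problem is then in coNP.
Indeed, the norm of the difference is convex on each cell of $\cI$ with a fixed activation pattern.
It is therefore maximal at a vertex of such a cell, and these vertices have polynomial bit size (cf.~\cite{salzer}).

The hardness proof in~\cite{teuber} starts from the NP-completeness of reachability due to Katz et al.~\cite{katz}.
S\"alzer and Lange~\cite{salzer} showed that reachability is hard for one hidden layer and one output.
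For deep NNs even exact equivalence is coNP-complete (see Wurm~\cite{wurm}), and Bournez et al.~\cite{bournez} proved that bounding $\max|g_{\mathcal N}|$ is coNP-complete for one input and width four.

For shallow NNs, exact equivalence can be decided in polynomial time, whereas deciding whether the output is ever positive is NP-complete (Froese, Grillo and Skutella~\cite{fgs}).
Accordingly, $\max g_{\mathcal N}$ cannot be approximated within any factor~\cite{fghs}.
This does not carry over to $\max|g_{\mathcal N}|$, because a nonpositive function need not be small.
For NNs without biases on a ball, the latter quantity is a Hausdorff distance between zonotopes~\cite{bach}.
Reductions from Max-Cut and Max-3SAT show hardness for constant gaps~\cite{wang,soltanalian}, and Soltanalian~\cite{soltanalian} used such a gap to prove that verification stays hard when an adversarial NN is perturbed by small random noise.
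In these reductions the NN is built from the instance.
We are not aware of earlier results on a fixed or purely random reference.

\subsection{Hardness with Preprocessing}
Hardness results in which most of the input is known in advance go back at least to Bruck and Naor~\cite{bruck}.
For constraint satisfaction, Feige and Jozeph~\cite{feige} introduced universal factor graphs.
We use the hardness of Max-3-Lin in this model, written multiplicatively.
Formulas on $m$ variables are understood to be padded to a common length.

\begin{fact}[Austrin, Brown-Cohen and H{\aa}stad~\cite{abh}]
\label{fact:abh}
For every $\eta>0$ there is a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ on $m$ variables to a list of equations $x_{i_e}x_{j_e}x_{k_e}=c_e$, $e\in[M]$, over $\{-1,1\}$, such that $M$ and the left-hand sides depend only on $m$.
If $\varphi$ is satisfiable, some assignment satisfies at least a fraction $1-\eta/2$ of the equations.
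Otherwise no assignment satisfies more than a fraction $(1+\eta)/2$.
\end{fact}

We also need two standard results.
The independence number of a graph $G$ is denoted by $\alpha(G)$.

\begin{fact}[H{\aa}stad~\cite{hastad}, Zuckerman~\cite{zuckerman}]
\label{fact:clique}
For every $\beta\in(0,1/2)$ it is NP-hard to distinguish $m$-vertex graphs with $\alpha(G)\ge m^{1-\beta}$ from those with $\alpha(G)\le m^{\beta}$.
\end{fact}

\begin{fact}[Margulis expanders, see~\cite{hlw}]
\label{fact:expander}
For every $M$ there are eight explicit permutations of $\mathbb Z_M^2$ whose averaging operator differs from the projection onto the constant functions by at most $5\sqrt2/8<1$ in operator norm.
\end{fact}

\section{Neuron Pruning and coNP Completeness}
\label{sec:neuron}
In our main result, the reference, the input space and the tolerance depend only on the problem size.
All information about the instance is carried by the set of deleted neurons.

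\begin{restatable}[Neuron pruning is coNP-complete]{theorem}{thmneuron}
\label{thm:neuron}
For every $\delta\in(0,1/2)$ there are shallow ternary NNs $\cR_m$ and integers $\epsilon_m$, computable in time polynomial in $m$, with the following property.
The problem $N^{1/2-\delta}$-\gapequiv{} is coNP-complete under deterministic many-one reductions, even if $\cR=\cR_m$, $\epsilon=\epsilon_m$, $\cI=[-1,1]^d$, and $\cT$ is a neuron pruning of $\cR_m$.
\end{restatable}

Thus no amount of preprocessing of $\cR_m$ yields a polynomial-size circuit with this gap, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
The theorem follows from a hidden layer that can encode every formula in the signs of the output weights.

\begin{restatable}[Universal hidden layer]{lemma}{lemlayer}
\label{lem:layer}
For every $\beta\in(0,1/2)$ there is an integer $\kappa$ such that the following holds for all integers $m\ge2$ and $X\ge m^\kappa$.
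In time polynomial in $X$ one can compute
\begin{itemize}
\item from $m$ and $X$ alone, at most $X$ affine functions $h_i$ of at most $m^\kappa\log_2X$ variables, with weights in $\{-1,0,1\}$ and integer biases, whose fan-ins and absolute biases are at most $\beta\log_2X$;
\item from any 3-CNF formula $\varphi$ on $m$ variables, signs $a_i^\varphi\in\{-1,1\}$,
\end{itemize}
such that $f_\varphi=\sum_i a_i^\varphi\relu(h_i)$ satisfies, on inputs from $[-1,1]$,
\begin{align*}
\max|f_\varphi|&<X^{1/2+\beta}&&\text{if $\varphi$ is unsatisfiable,}\\
\max f_\varphi&\ge X^{1-\beta}&&\text{if $\varphi$ is satisfiable.}
\end{align*}
\end{restatable}

The proofs are in Appendices~\ref{apx:sampler} and~\ref{apx:neuron}.
Fact~\ref{fact:abh} provides a cubic polynomial with fixed monomials which is either small on the whole cube or close to $1$ somewhere.
Multiplying logarithmically many copies of it makes the gap polynomial, but creates too many monomials.
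We select monomials along the wide replacement walks that Ta-Shma~\cite{tashma} used to construct balanced codes.
These walks reach an error $\xi$ with about $\xi^{-2}$ samples, which is the source of the exponent $1/2$.
It remains to express monomials by ReLU neurons, and approximating each of them up to $\xi$ would cost a further power of $1/\xi$.
Instead we use a small gadget whose value is \emph{exactly} an average of values of the monomial at transformed inputs.
The transformations are the same for all monomials, so the cancellation between monomials is preserved.

Lemma~\ref{lem:layer} applies to quantization as well.
Give every neuron the output weight $1/2$, and round the weight of neuron $i$ to $(1-a_i^\varphi)/2\in\{0,1\}$.
The output changes by $f_\varphi/2$.
Hence the same gap is hard if the input only says which output weights of a fixed NN are rounded up and which are rounded down.

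\subsection{Optimality of the Exponent}
The matching upper bound is an application of the classical theory of optimal designs~\cite{kiefer}.
It needs no assumption on the depth, the weights or the polytope.

\begin{restatable}[Gap $\sqrt n$ after preprocessing]{theorem}{thmtest}
\label{thm:test}
Let $\cR$ be a rational ReLU NN with $n$ neurons in its last hidden layer and an affine output layer, and let $\cI$ be a nonempty rational polytope.
There is a set $S\subseteq\cI$ of at most $n^2+1$ points of polynomial bit size such that
\[
\dist(\cR,\cT)\le\sqrt n\,\max_{x\in S}\lVert g_\cR(x)-g_\cT(x)\rVert_p
\]
for every $\cT$ that differs from $\cR$ only in the output weights.
\end{restatable}

Given $S$ as advice, we solve $\sqrt n$-\gapequiv{} for all neuron prunings of a shallow reference by accepting iff the deviation on $S$ is below $\epsilon$.
Since $n\le N$, Theorem~\ref{thm:neuron} with $\delta=0$ would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$.

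\section{Extending the Gap for Connection Pruning}
\label{sec:connection}
Deleting hidden weights creates neurons that do not occur in the reference, so Theorem~\ref{thm:test} no longer applies.
In fact the exponent doubles.

\begin{restatable}[Connection pruning is coNP-complete]{theorem}{thmconnection}
\label{thm:connection}
For every $\delta\in(0,1)$ there are shallow ternary NNs $\cR_m$ and integers $\epsilon_m$, computable in time polynomial in $m$, with the following property.
The problem $N^{1-\delta}$-\gapequiv{} is coNP-complete under deterministic many-one reductions, even if $\cR=\cR_m$, $\epsilon=\epsilon_m$, $\cI=[0,1]^d$, and $\cT$ is a connection pruning of $\cR_m$.
\end{restatable}

The proof in Appendix~\ref{apx:connection} is a direct reduction from Fact~\ref{fact:clique}, combined with the usual graph powering.
The reference represents the complete graph, and deleting connections deletes edges.
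The construction also shows that neuron pruning is hard with gap $N^{1-\delta}$ if the reference is part of the input.
In particular, the set $S$ of Theorem~\ref{thm:test} cannot be found in polynomial time unless $\mathrm P=\mathrm{NP}$.

\subsection{Optimality for Bounded Precision}
\begin{definition}[Precision]
An instance with shallow NNs has \emph{precision} $B\in\mathbb N$ if all hidden weights are integers in $[-B,B]$, all hidden biases are integers, and $\cI$ is a box whose half-widths $r_j>0$ satisfy $\max_j r_j\le B\min(1,\min_j r_j)$.
\end{definition}

The output weights and the center of the box are unrestricted.
The instances of Theorems~\ref{thm:neuron} and~\ref{thm:connection} have precision $1$.
After rescaling the neurons, NNs stored in any fixed finite number format have bounded precision on all $L_\infty$-balls of radius at most $1$.

\begin{restatable}[Almost linear gap]{theorem}{thminterval}
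\label{thm:interval}
Consider an instance of precision $B$ in which $\cR$ and $\cT$ together have $E\ge1$ nonzero hidden weights.
In polynomial time one can compute a number $U$ with
\[
\dist(\cR,\cT)\le U\le\cO\bigl(B^4E\log^{3/2}(2BE)\bigr)\dist(\cR,\cT).
\]
\end{restatable}

For a pruning we have $E\le2N$.
Thus the exponent $1$ in Theorem~\ref{thm:connection} cannot be exceeded on instances of precision $N^{o(1)}$, unless $\mathrm P=\mathrm{NP}$.
The algorithm merges neurons that share a hyperplane and then applies interval arithmetic.
The work lies in showing that the remaining neurons cannot cancel too much.
For this we average a finite difference of logarithmic order along one hyperplane.
This retains the kink of the corresponding neuron and almost removes all other neurons.

\section{Random Reference NNs}
\label{sec:random}
The references above are designed to be hard, but almost any wide reference is hard as well.
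Let $\mathcal D(d,n)$ be the following distribution on shallow NNs with $d$ inputs, $n$ hidden neurons and one output.
All weights are uniform in $\{-1,1\}$, the hidden biases are uniform among the integers in $[-d^{1/4},d^{1/4}]$, all choices are independent, and the output bias is $0$.
The input space is $\cI=[-1,1]^d$.

\begin{restatable}[Almost every reference is hard]{theorem}{thmrandom}
\label{thm:random}
For every $\delta\in(0,1/2)$ there is $c>0$ such that for every sufficiently large integer $C$ there are two deterministic polynomial-time algorithms as follows.
With probability $1-e^{-\Omega(d)}$, a NN $\cR$ drawn from $\mathcal D(d,d^C)$ has both of these properties.
\begin{itemize}
\item[(a)] Given $\cR$ and any 3-CNF formula $\varphi$ on at most $d^c$ variables, the first algorithm outputs $\epsilon>0$ and a connection pruning $\cT$ of $\cR$.
If $\varphi$ is unsatisfiable, then $\dist(\cR,\cT)<\epsilon$.
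Otherwise $\dist(\cR,\cT)\ge N^{1/2-\delta}\epsilon$.
\item[(b)] The second algorithm solves $N^{1/2+\delta}$-\gapequiv{} for all connection prunings of $\cR$.
\end{itemize}
\end{restatable}

By the Borel--Cantelli lemma, almost every sequence of such references admits no polynomial-size circuits for the gap $N^{1/2-\delta}$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

The proof is in Appendix~\ref{apx:random}.
Part (a) finds the layer of Lemma~\ref{lem:layer} inside $\cR$.
The idea of obtaining a prescribed NN by pruning a random one comes from work on lottery tickets~\cite{malach}.
Here the small fan-in keeps the overhead down to an arbitrarily small power of $n$.
For part (b), we show that changing $k$ neurons always causes a deviation between $\sqrt k$ and $k$, up to fixed powers of $d$.
It therefore suffices to count them.

\section{Conclusion and Future Work}
We strengthened the coNP-completeness of $\epsilon$-equivalence to prunings of a fixed shallow reference and to polynomial gaps.
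The critical exponent is $1/2$ for neuron pruning with preprocessing, $1$ for connection pruning at bounded precision, and $1/2$ for connection pruning of wide random references.

Our results do not determine the factors $N^{o(1)}$ at these thresholds, nor the exponent for connection pruning at unbounded precision.
It would also be interesting to know which gaps are hard for neuron prunings of a random reference.

\appendix

\subsection{Sampling Products of Equations}
\label{apx:sampler}
The construction and part (a) of the next lemma are a variant of Ta-Shma's~\cite{tashma}, which builds on~\cite{benaroya}.
We give a full proof because we need different real-valued functions in different steps, as well as the lower bound (b).

\begin{lemma}[Product sampler]
\label{lem:sampler}
Fix an integer $s\ge2$ and $0<\lambda\le1/(4s+8)$, and put $\eta=\lambda^2/2$.
There are positive integers $K$ and $D$ with $\lambda^{-2}\le D=\cO(s\lambda^{-2}\log(1/\lambda))$ such that the following holds.
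For all $M,r\ge1$ and $t=sr$, one can list a multiset $\Omega$ of $KM^2D^t$ tuples from $[M]^t$ in time polynomial in its size.
For any $z_1,\dots,z_t\colon[M]\to[-1,1]$ with means $\bar z_i$, the average
\[
\zeta=\frac1{|\Omega|}\sum_{\omega\in\Omega}\prod_{i=1}^t z_i(\omega_i)
\]
satisfies
\begin{itemize}
\item[(a)] $|\zeta|\le(s^2\lambda^{s-1})^r$ if $|\bar z_i|\le\eta$ for all $i$;
\item[(b)] $\zeta\ge2^{-r}$ if $\bar z_i\ge1-\eta$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
All norms in this proof are $L^2$ norms for uniform probability measures, or the corresponding operator norms.

\emph{Construction.}
Let $V=\mathbb Z_M^2$, identify $\mathbb Z_M$ with $[M]$, and view each $z_i$ as a function of the first coordinate on $V$.
Let $J_V$ be the projection onto the constants.
Words of length $g=\cO(\log(1/\lambda))$ in the permutations of Fact~\ref{fact:expander} give permutations $\pi_b$, $b\in\mathbb F_2^{3g}$, such that $(AF)(v)=\EE_bF(\pi_bv)$ satisfies $\lVert A-J_V\rVert\le\lambda/4$.

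Let $\Gamma=(\mathbb F_2^{3g})^{2s}$, with elements $u=(u_1,u_1',\dots,u_s,u_s')$.
Put $K=|\Gamma|$ and $D=\lceil2\lambda^{-2}\ln(4K)\rceil$.
By Hoeffding's inequality and a union bound, there is a multiset $\Sigma$ of $D$ elements of $\Gamma$ on which every nontrivial character has an average of absolute value at most $\lambda$.
It does not depend on $M$ or $r$.

Start at a uniform $(v,u)\in V\times\Gamma$ and perform $r$ rounds of $s$ steps.
In step $i$ of a round, add a uniform element of $\Sigma$ to $u$, replace $v$ by $\pi_{u_i}v$, record the first coordinate of $v$, and replace $v$ by $\pi_{u_i'}v$.
Let $\Omega$ consist of the recorded tuples for all $KM^2D^t$ random choices.

\emph{Operators.}
On functions $F(v,u)$, let $J$ average over $u$, and let $(HF)(v,u)=\EE_{y\in\Sigma}F(v,u+y)$.
Then $\lVert H-J\rVert\le\lambda$.
Fix a round, renumber its functions as $z_1,\dots,z_s$, and put
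\[
(U_iF)(v,u)=z_i(\pi_{u_i}v)\,F(\pi_{u_i'}\pi_{u_i}v,u).
\]
The operators $H$ and $U_i$ have norm at most $1$.
The round is described by $Q=HU_1HU_2\cdots HU_s$, and $\zeta=\langle1,Q_1\cdots Q_r1\rangle$ for the operators $Q_1,\dots,Q_r$ of the $r$ rounds.

Let $C_i=AZ_iA$, where $Z_i$ multiplies by $z_i$.
Since $J_VZ_iJ_V=\bar z_iJ_V$, we have
\begin{equation}
\lVert C_i-\bar z_iJ_V\rVert\le\lambda/2.
\label{eq:C}
\end{equation}
For $1\le i<j\le s$ we claim that
\begin{equation}
JU_iHU_{i+1}\cdots HU_{j-1}J=C_i\cdots C_{j-1}J.
\label{eq:walk}
\end{equation}
The leftmost $J$ makes $u$ uniform, and the rightmost $J$ discards its final value.
Condition on the elements of $\Sigma$ added in between.
The labels used in steps $i,\dots,j-1$ are then distinct coordinates of the uniform $u$, each shifted by a constant.
They are therefore independent and uniform, which proves~\eqref{eq:walk}.

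\emph{Part (a).}
Here $\lVert C_i\rVert\le\lambda$ by~\eqref{eq:C}.
Write each of the $s$ factors $H$ in $Q$ as $J+(H-J)$ and expand.
Group the terms by the positions $i\le j$ of the first and the last $J$.
In such a group, the $s-1-(j-i)$ factors outside these positions equal $H-J$, and each factor strictly between them sums back to $H$.
By~\eqref{eq:walk}, the group has norm at most $\lambda^{s-1-(j-i)}\lambda^{j-i}=\lambda^{s-1}$.
The term without any $J$ has norm at most $\lambda^s$.
Hence
\[
\lVert Q\rVert\le\bigl(1+s(s+1)/2\bigr)\lambda^{s-1}\le s^2\lambda^{s-1}.
\]

\emph{Part (b).}
Here $\lVert C_i-J_V\rVert\le\lambda$.
Let $\Pi=J_VJ$ be the projection onto the constants.
Replacing the first and the last $H$ in $Q$ by $J$ changes $Q$ by at most $2\lambda$.
By~\eqref{eq:walk} the result is $C_1\cdots C_{s-1}JU_s$, which is within $(s-1)\lambda$ of $\Pi U_s$.
Moreover,
\[
\lVert\Pi U_s-\Pi\rVert^2=\lVert U_s^*1-1\rVert^2\le2-2\bar z_s\le\lambda^2 .
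\]
Thus $\lVert Q-\Pi\rVert\le(s+2)\lambda\le1/4$.

Suppose that $F$ has mean $\mu>0$ and $\lVert F-\mu\rVert\le\mu$.
Then $\lVert F\rVert\le\sqrt2\mu$, so $\lVert QF-\mu\rVert\le\mu/2$.
It follows that $QF$ has a mean $\mu'\ge\mu/2$ and that $\lVert QF-\mu'\rVert\le\mu/2\le\mu'$.
Starting with $F=1$ and applying this to $Q_r,\dots,Q_1$ gives $\zeta\ge2^{-r}$.
\end{proof}

\subsection{Neuron Pruning and coNP Completeness}
\label{apx:neuron}
For odd $l\ge1$ put
\[
\rho_l=\frac{8}{\pi^2l^2},\qquad
\psi_l(y)=\sin\frac{\pi l}2\,\sin\frac{\pi ly}2 .
\]
The $\rho_l$ sum to $1$.
Each $\psi_l$ maps $[-1,1]$ into itself and fixes $-1$ and $1$.
The following gadget combines polarization with the Fourier series of the triangle wave.

\begin{lemma}[Monomial gadget]
\label{lem:gadget}
Let $k\ge1$.
On $[-1,1]^k$, the function
\[
2^k\sum_{l\text{ odd}}\rho_l\prod_{j=1}^k\psi_l(y_j)
\]
is a sum of $2k\,2^k$ terms $\pm\relu(w\cdot y+b)$ with $w\in\{-1,0,1\}^k$ and integers $|b|\le k$.
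\end{lemma}

\begin{proof}
The function $\Lambda(u)=\sum_{l\text{ odd}}\rho_l\cos(\pi lu/2)$ is the triangle wave of period $4$ with $\Lambda(0)=1$ and $\Lambda(2)=-1$.
On $[0,2k]$ it equals
\[
\relu(1)-\relu(u)+2\sum_{j=1}^{k-1}(-1)^{j+1}\relu(u-2j),
\]
which we read as $2k$ terms with coefficients $\pm1$.
Hence
\[
P(y)=\sum_{\sigma\in\{-1,1\}^k}\sigma_1\cdots\sigma_k\,\Lambda(k-\sigma\cdot y)
\]
is a sum of the required form on $[-1,1]^k$.
For $\theta=\pi l/2$ with $l$ odd we have $\mathrm ie^{-\mathrm i\theta}=\sin\theta$, and so
\begin{align*}
\sum_\sigma\sigma_1\cdots\sigma_k\,e^{\mathrm i\theta(\sigma\cdot y-k)}
&=\prod_{j}2\mathrm ie^{-\mathrm i\theta}\sin(\theta y_j)\\
&=2^k\prod_j\psi_l(y_j).
\end{align*}
Taking real parts and summing with weights $\rho_l$ shows that $P$ is the stated function.
\end{proof}

\lemlayer*
\begin{proof}
\emph{Constants.}
Let $s=\lceil2/\beta\rceil$, and let $L=(8D)^s$ with $D$ from Lemma~\ref{lem:sampler}.
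As $\lambda\to0$ we have $\log L/\log(1/\lambda)\to2s$.
Since $(s-1)/(2s)\ge1/2-\beta/4$, we can fix $\lambda$ so small that
\begin{equation}
s^2\lambda^{s-1}\le L^{-1/2+\beta/2},\qquad 8^s\le L^{\beta/2}.
\label{eq:constants}
\end{equation}
This also fixes $\eta$, $K$ and $D$.

\emph{The polynomial.}
Apply Fact~\ref{fact:abh} with this $\eta$.
Let $Y_e$ be the set of variables that occur an odd number of times in equation $e$.
Then $|Y_e|\in\{1,3\}$, and $Y_e$ depends only on $m$.
Define
\[
q_\varphi(x)=\frac1M\sum_{e\in[M]}c_e\prod_{j\in Y_e}x_j .
\]
This polynomial is odd and multilinear, and it involves at most $3M$ variables.
If $\varphi$ is satisfiable, then $q_\varphi(x^*)\ge1-\eta$ for some sign vector $x^*$.
Otherwise $q_\varphi\le\eta$ on all sign vectors.
By oddness and multilinearity, $|q_\varphi|\le\eta$ then holds on the whole solid cube.

\emph{The layer.}
Let $r\ge0$ be maximal with $6sr\,KM^2L^r\le X$.
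Then $r\le\log_2X$.
As $M$ is polynomial in $m$ and $X\ge m^\kappa\ge2^\kappa$, a sufficiently large $\kappa$ ensures $M\le m^\kappa$ and
\begin{equation}
L^r>\frac{X}{6s(r+1)KM^2L}\ge X^{1-\beta/2}.
\label{eq:Lr}
\end{equation}
In particular, $r\ge1$.
Let $t=sr$ and take $\Omega$ from Lemma~\ref{lem:sampler}.
Note that $8^t|\Omega|=KM^2L^r<X$, and that $3t\le\beta\log_2X$ by~\eqref{eq:constants}.

The inputs are $t$ disjoint copies $x^1,\dots,x^t$ of the variables, at most $3Mt\le m^\kappa\log_2X$ in total.
For each $\omega\in\Omega$ apply Lemma~\ref{lem:gadget} to the $k\le3t$ distinct variables $x^i_j$ with $i\in[t]$ and $j\in Y_{\omega_i}$, and repeat the gadget $2^{3t-k}$ times.
This gives at most $6t\,8^t|\Omega|\le X$ neurons.
They do not depend on $\varphi$, and their fan-ins and absolute biases are at most $3t$.
To obtain the signs $a_i^\varphi$, multiply the signs in the gadgets for $\omega$ by $c_{\omega_1}\cdots c_{\omega_t}$.
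Then
\begin{gather*}
f_\varphi(x)=8^t\sum_{l\text{ odd}}\rho_l\sum_{\omega\in\Omega}\prod_{i=1}^tz_{l,i}(\omega_i),\\
\text{where}\quad z_{l,i}(e)=c_e\prod_{j\in Y_e}\psi_l(x^i_j).
\end{gather*}
The function $z_{l,i}$ takes values in $[-1,1]$.
Its mean is $q_\varphi(\psi_l(x^i))$, with $\psi_l$ applied to each coordinate.

\emph{The gap.}
If $\varphi$ is unsatisfiable, all these means have absolute value at most $\eta$, for every $x$ in the cube and every $l$.
Lemma~\ref{lem:sampler}(a), \eqref{eq:constants} and~\eqref{eq:Lr} give
\begin{align*}
|f_\varphi(x)|&<X\,L^{-(1/2-\beta/2)r}\\
&\le X^{1-(1/2-\beta/2)(1-\beta/2)}\le X^{1/2+\beta}.
\end{align*}
If $\varphi$ is satisfiable, set $x^1=\dots=x^t=x^*$.
Each $\psi_l$ fixes $x^*$, so all means are at least $1-\eta$.
Lemma~\ref{lem:sampler}(b) gives
\[
f_\varphi(x)\ge(L/2)^r\ge L^{(1-\beta/2)r}\ge X^{1-\beta}.\qedhere
\]
\end{proof}

\thmneuron*
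\begin{proof}
Membership was shown in Section~\ref{sec:prelim}.
We reduce from unsatisfiability of 3-CNF formulas, and may assume by padding that the number $m$ of variables is large.
Apply Lemma~\ref{lem:layer} with a rational $\beta\le\delta/3$ and $X=m^{\lceil2\kappa/\beta\rceil}$.
Let $\varphi_0$ be a fixed unsatisfiable formula, padded to $m$ variables.
Let $\cR_m$ be the NN $\sum_ia_i^{\varphi_0}\relu(h_i)$, and put $\epsilon_m=\lceil X^{1/2+\beta}\rceil$.
The size of $\cR_m$ satisfies
\[
N\le X(m^\kappa\log_2X+2)+1\le X^{1+\beta}.
\]

Given $\varphi$, obtain $\cT$ by deleting the neurons with $a_i^\varphi\ne a_i^{\varphi_0}$.
Then
\[
g_{\cR_m}-g_\cT=\tfrac12(f_{\varphi_0}-f_\varphi).
\]
If $\varphi$ is unsatisfiable, then $\dist(\cR_m,\cT)<\epsilon_m$.
Otherwise
\[
\frac{\dist(\cR_m,\cT)}{\epsilon_m}\ge\frac{X^{1-\beta}-X^{1/2+\beta}}{2\epsilon_m}\ge\frac{X^{1/2-2\beta}}4 .
\]
For large $m$ this exceeds $N^{1/2-\delta}$, because $(1+\beta)(1/2-\delta)\le1/2-5\beta/2$.
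\end{proof}

\thmtest*
\begin{proof}
Let $\Phi(x)\in\mathbb R^n$ be the output of the last hidden layer.
The activation patterns divide $\cI$ into finitely many polytopes on which $\Phi$ is affine.
Let $V$ be the set of their vertices, which have polynomial bit size.
We work in the span of $\Phi(V)$ and call its dimension $k\le n$.
The case $k=0$ is trivial.

Following~\cite{kiefer}, choose a probability distribution $\mu$ on $V$ that maximizes the determinant of $G=\sum_x\mu_x\Phi(x)\Phi(x)^\top$.
By Carath\'eodory's theorem we may assume that its support $S$ has at most $n^2+1$ points.
Moving mass towards $x\in V$ changes $\ln\det G$ at the rate $\Phi(x)^\top G^{-1}\Phi(x)-k$, so this rate is at most $0$.
By the Cauchy--Schwarz inequality, all $a\in\mathbb R^n$ and $x\in V$ satisfy
\[
(a\cdot\Phi(x))^2\le k\,a^\top Ga\le n\max_{y\in S}(a\cdot\Phi(y))^2 .
\]
By convexity on each polytope, this extends to all $x\in\cI$.
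Finally, $g_\cR-g_\cT=W\Phi$ for a matrix $W$.
The claim follows by taking $a=W^\top u$ for all $u$ in the unit ball of the dual norm.
\end{proof}

\subsection{Extending the Gap for Connection Pruning}
\label{apx:connection}

\thmconnection*
\begin{proof}
Again only hardness has to be shown.
Fix an integer $t>3/\delta$.
For a graph $G$ on $[m]$, a vertex $v$ and $y\in[0,1]^m$, put
\[
h_v(y)=y_v-\sum_{u\text{ adjacent to }v}y_u\le1 .
\]
Let $\mathcal N_G$ be the ternary NN with inputs $x^1,\dots,x^t\in[0,1]^m$ that computes
\[
\sum_{(v_1,\dots,v_t)\in[m]^t}\relu\Bigl(\sum_{i=1}^th_{v_i}(x^i)-(t-1)\Bigr).
\]
Each term is at most $1$, and it is positive only if $h_{v_i}(x^i)>0$ for all $i$.
The set $\{v:h_v(y)>0\}$ is independent, as adjacent members $u,v$ would satisfy $y_u>y_v>y_u$.
So the output lies in $[0,\alpha(G)^t]$.
It equals $\alpha(G)^t$ if each $x^i$ is the indicator vector of a maximum independent set.

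Let $\cR_m$ be this NN for the complete graph, and let $\epsilon_m=m+1$.
The output of $\cR_m$ lies in $[0,1]$, and $\cT=\mathcal N_G$ is a connection pruning of $\cR_m$.
Therefore
\[
\alpha(G)^t-1\le\dist(\cR_m,\cT)\le\alpha(G)^t .
\]
By Fact~\ref{fact:clique} with $\beta=1/t$, it is coNP-hard to distinguish $\dist\le m$ from $\dist\ge m^{t-1}-1$.
The gap is of order $m^{t-2}$, whereas $N=\cO(m^{t+1})$.
Since $t-2>(1-\delta)(t+1)$, the gap exceeds $N^{1-\delta}$ for large $m$.
Smaller graphs are solved directly.
\end{proof}

Taking $\mathcal N_G$ as the reference and deleting all its neurons proves the remark after Theorem~\ref{thm:connection}.

\thminterval*
\begin{proof}
Let $f=g_\cR-g_\cT$ and $F=\dist(\cR,\cT)$, and write $\lVert\cdot\rVert$ for the norm on the outputs.
Let $c$ be the center of the box and $r=\min(1,\min_jr_j)$.

\emph{The algorithm.}
Using $\relu(y)=\relu(-y)+y$, orient every neuron so that it is inactive at $c$.
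Merge neurons with the same hyperplane, and drop those that vanish on $\cI$.
On $\cI$ this gives
\[
f=\ell+\sum_ka_k\relu(h_k),\qquad h_k(x)=w_k\cdot x+b_k,
\]
where $\ell$ is affine and $h_k(c)\le0<M_k:=\max_\cI h_k$.
The hyperplanes $\{h_k=0\}$ are distinct, and up to sign the $h_k$ belong to distinct neurons of $\cR$ or $\cT$.
In particular, there are at most $E$ of them.
Put
\[
U=\lVert\ell(c)\rVert+\sum_jr_j\lVert\partial_j\ell\rVert+\sum_k\lVert a_k\rVert M_k .
\]
Clearly $F\le U$.
Irrational norms can be rounded up at the cost of a factor $2$.

\emph{Isolating a neuron.}
Suppose that the sum over $k$ is not empty.
Let $W_k=\sum_j|w_{kj}|r_j$ and $\theta_k=M_k/W_k\in(0,1]$.
Then $h_k(c)=-(1-\theta_k)W_k$ and $\sum_kW_k\le B^2rE$.
Choose $i$ such that $\lVert a_i\rVert\theta_i$ is maximal.
Let $q\ge4$ be the least even integer with $2^{q-2}/\sqrt{2q}\ge4BE$, so that $q=\cO(\log(2BE))$.
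Put
\begin{gather*}
\rho=\frac{\theta_ir}6,\qquad\sigma=\frac\rho{2B^2q},\qquad v=\frac{\sgn(w_i)}{\lVert w_i\rVert_1},\\
x_0=c+(1-\theta_i)\bigl(\sgn(w_{ij})\,r_j\bigr)_j .
\end{gather*}
Let $Z\in\mathbb R^d$ have independent coordinates, each a sum of $q$ independent uniform variables on $[-\rho/q,\rho/q]$.
For $|\tau|\le\rho$ define
\[
x(\tau)=x_0+Z+(\tau-w_i\cdot Z)\,v .
\]
Then $h_i(x(\tau))=\tau$ and $\lVert x(\tau)-x_0\rVert_\infty\le3\rho$.
Hence $|x_j(\tau)-c_j|\le(1-\theta_i/2)r_j$ for all $j$.
It follows that $x(\tau)\in\cI$ and $h_k(x(\tau))\le(\theta_k-\theta_i/2)W_k$.
So only neurons with $\theta_k>\theta_i/2$ can be active at $x(\tau)$, and these satisfy $\lVert a_k\rVert\le2\lVert a_i\rVert$.

Consider the averaged central difference
\[
\mathcal Lg=\EE\sum_{l=0}^q(-1)^l\binom ql\,g\bigl(x((q/2-l)\sigma)\bigr).
\]
It uses only values $|\tau|\le\rho/(4B^2)$.
We have $\lVert\mathcal Lf\rVert\le2^qF$ and $\mathcal L\ell=0$.
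The second central difference of $\relu$ with step $\sigma$ is $\max(0,\sigma-|\tau|)$.
Therefore
\[
|\mathcal L\relu(h_i)|=\sigma\binom{q-2}{q/2-1}\ge\sigma\frac{2^{q-2}}{\sqrt{2q}} .
\]

\emph{The other neurons.}
We claim that $|\mathcal L\relu(h_k)|\le B\sigma$ for $k\ne i$.
Put $\alpha=w_k\cdot v$ and $u=w_k-\alpha w_i$.
Then $|\alpha|\le B$ and
\[
h_k(x(\tau))=h_k(x_0)+\alpha\tau+u\cdot Z .
\]
If $w_k$ is parallel to $w_i$, pick $j$ with $w_{kj}\ne0$.
The function $h_k$ vanishes where $h_i=(b_iw_{kj}-b_kw_{ij})/w_{kj}$.
This number is nonzero, so its absolute value is at least $1/B$.
Thus $\relu(h_k(x(\tau)))$ is affine in $\tau$ on the range used, and $\mathcal L\relu(h_k)=0$.

Otherwise some minor $w_{kj}w_{ij'}-w_{kj'}w_{ij}=u_jw_{ij'}-u_{j'}w_{ij}$ is a nonzero integer.
Hence $|u_j|\ge1/(2B)$ for some $j$.
The variable $u_jZ_j$ is a sum of $q$ independent uniform variables on intervals of length $\mu\ge\rho/(Bq)=2B\sigma$.
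Let $\Psi(y)=\EE\relu(y+u_jZ_j)$.
Its $q$-th derivative is $\mu^{-q}$ times the $q$-th central difference of $\relu$ with step $\mu$.
As $\relu$ is $1$-Lipschitz, $|\Psi^{(q)}|\le(2/\mu)^{q-1}$.
Conditioned on the other coordinates of $Z$, the expression $\mathcal L\relu(h_k)$ is a $q$-th difference of $\Psi$ with step $\alpha\sigma$.
Its absolute value is at most $(B\sigma)^q(2/\mu)^{q-1}\le B\sigma$, as claimed.

\emph{Bounding $U$.}
Together these estimates give
\[
\sigma\lVert a_i\rVert\frac{2^{q-2}}{\sqrt{2q}}\le2^qF+2BE\sigma\lVert a_i\rVert .
\]
By the choice of $q$, we get $\sigma\lVert a_i\rVert\le8\sqrt{2q}\,F$, and hence $\lVert a_i\rVert\theta_ir\le136B^2q^{3/2}F$.
By the choice of $i$,
\begin{equation}
\sum_k\lVert a_k\rVert M_k\le\lVert a_i\rVert\theta_i\sum_kW_k\le136B^4q^{3/2}EF .
\label{eq:kinks}
\end{equation}
For the affine part we have $\ell(c)=f(c)$ and, with the unit vectors $e_j$,
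\begin{align*}
r_j\partial_j\ell={}&f(c+r_je_j)-f(c)\\
&-\sum_ka_k\relu\bigl(h_k(c)+r_jw_{kj}\bigr).
\end{align*}
Since $h_k(c)\le0$, we have $\sum_j\relu(h_k(c)+r_jw_{kj})\le M_k$.
Moreover, $\partial_j\ell=0$ except for the at most $E$ inputs that carry a nonzero weight.
Thus $U\le(1+2E)F+2\sum_k\lVert a_k\rVert M_k$, and~\eqref{eq:kinks} completes the proof.
\end{proof}

\subsection{Random Reference NNs}
\label{apx:random}

\thmrandom*
\begin{proof}
Fix a rational $\beta\le\delta/5$, take $\kappa$ from Lemma~\ref{lem:layer}, and let $c=1/(2\kappa)$ and $C\ge3/\beta$.
Let $n=d^C$ and assume that $d$ is large.
Then $d^3\le n^\beta$ and $N\le n^{1+\beta}$.
On $\cI$, every neuron of $\cR$ or of a pruning takes values in $[0,2d]$.

\emph{Part (a).}
Apply Lemma~\ref{lem:layer} with $m=\lfloor d^c\rfloor$ and $X=\lfloor n^{1-2\beta}\rfloor\ge m^\kappa$.
The functions $h_i$ use at most $d$ variables, and their absolute biases are at most $d^{1/4}$.
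Reserve for the $h_i$ disjoint groups of $\lfloor n^{2\beta}\rfloor$ neurons of $\cR$.
For $a\in\{-1,1\}$, say that a neuron \emph{matches} $(h_i,a)$ if it has output weight $a$ and agrees with $h_i$ in the bias and in all nonzero weights of $h_i$.
This happens with probability at least $X^{-\beta}/(6d)$.
So group $i$ contains no match for $(h_i,a)$ with probability $e^{-\Omega(d^2)}$.
By a union bound, we may assume that it contains one for every $i$ and both signs $a$.

Next we bound $g_\cR$.
For fixed $x$, Hoeffding's inequality over the output weights gives
\[
\Pr\bigl[|g_\cR(x)|>d^2\sqrt n\bigr]\le2e^{-d^2/8}.
\]
The grid of spacing $1/n$ in $\cI$ has $(2n+1)^d=e^{\cO(d\log d)}$ points, and $g_\cR$ is $nd$-Lipschitz for the maximum norm.
Hence, with probability $1-e^{-\Omega(d^2)}$,
\[
\max_\cI|g_\cR|\le d^2\sqrt n+d\le n^{1/2+\beta}.
\]
Neither of these two events depends on $\varphi$.

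Given $\varphi$, select in each group $i$ one neuron that matches $(h_i,a_i^\varphi)$, and delete its weights outside the support of $h_i$.
Delete the output weights of all neurons that were not selected.
The resulting pruning $\cT$ computes $f_\varphi$.
Put $\epsilon=\lceil2n^{1/2+\beta}\rceil$.
If $\varphi$ is unsatisfiable, then $\dist(\cR,\cT)<\epsilon$.
Otherwise
\[
\frac{\dist(\cR,\cT)}\epsilon\ge\frac{X^{1-\beta}-n^{1/2+\beta}}\epsilon\ge\frac{n^{1/2-4\beta}}4 .
\]
This exceeds $N^{1/2-\delta}$, because $(1+\beta)(1/2-\delta)\le1/2-9\beta/2$.

\emph{Part (b).}
With probability at least $1-n^22^{-d}$, the hidden weights of $\cR$ satisfy $w_i\ne\pm w_j$ for all $i\ne j$.
Assume this, and let $\cT$ be any connection pruning.
Let $P$ be the set of neurons that lose at least one hidden or output weight, and put $k=|P|$ and $F=\dist(\cR,\cT)$.
The difference of the two NNs is
\[
f(x)=\sum_{i\in P}\bigl(a_i\relu(w_i\cdot x+b_i)-a_i'\relu(w_i'\cdot x+b_i)\bigr),
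\]
where for each $i\in P$ either $a_i'=0$ or $w_i'$ has a zero entry.
Thus $F\le U:=4dk$.
We show that $F=\Omega(d^{-5/4}\sqrt k)$.
This gives $U\le d^3\sqrt n\,F\le N^{1/2+\delta}F$ and proves (b).

We may assume $k\ge1$.
Let $\xi\in\mathbb R^d$ have independent centered Gaussian coordinates of variance $d^{-1/2}$, and let $\chi_i=\exp(\mathrm i\sqrt d\,w_i\cdot\xi)$.
For $i\ne j$ we have
\[
\EE\chi_i\overline{\chi_j}=\exp\bigl(-\sqrt d\,\lVert w_i-w_j\rVert_2^2/2\bigr)\le e^{-2\sqrt d}.
\]
The Gram matrix of the $\chi_i$ therefore has norm at most $2$, and
\begin{equation}
\sum_{i\in P}\bigl|\EE f(\xi)\chi_i\bigr|^2\le2\,\EE f(\xi)^2 .
\label{eq:bessel}
\end{equation}

Fix $i\in P$.
Every nonzero term of $f$ other than $a_i\relu(w_i\cdot x+b_i)$ has the form $\pm\relu(w\cdot x+b)$ with $w\in\{-1,0,1\}^d\setminus\{\pm w_i\}$ and $|b|\le d^{1/4}$.
Write $w_i=\alpha w+u$ with $u\perp w$.
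If $w$ has a zero entry, then $u$ has an entry $\pm1$.
Otherwise $u$ has entries of absolute values $|1-\alpha|$ and $|1+\alpha|$.
In both cases $\lVert u\rVert_2\ge1$.
As $u\cdot\xi$ is independent of $w\cdot\xi$, we obtain
\[
\bigl|\EE\relu(w\cdot\xi+b)\chi_i\bigr|\le2d^{1/4}e^{-\sqrt d/2}.
\]

For the remaining term, note that $w_i\cdot\xi$ has standard deviation $d^{1/4}$.
Let $\phi$ be the standard normal density, $b'=b_id^{-1/4}\in[-1,1]$ and $\nu=d^{3/4}$.
Then
\begin{multline*}
\bigl|\EE\relu(w_i\cdot\xi+b_i)\chi_i\bigr|\\
=d^{1/4}\left|\int_0^\infty y\,\phi(y-b')\,e^{\mathrm i\nu y}\,dy\right| .
\end{multline*}
Three integrations by parts show that the integral equals $-\phi(b')\nu^{-2}+\cO(\nu^{-3})$, uniformly in $b'$.
Since $f$ has at most $2n$ terms, it follows that $|\EE f(\xi)\chi_i|=\Omega(d^{-5/4})$.
By~\eqref{eq:bessel}, $\EE f(\xi)^2=\Omega(kd^{-5/2})$.

Finally, $\Pr[\xi\notin\cI]\le2de^{-\sqrt d/2}$, and $\EE f(\xi)^4$ is bounded by a polynomial in $d$.
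The Cauchy--Schwarz inequality gives $\EE f(\xi)^2\le F^2+e^{-\Omega(\sqrt d)}$.
Hence $F=\Omega(d^{-5/4}\sqrt k)$, with a constant that does not depend on $\cT$.
\end{proof}

\end{document}
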